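# The Communication Cost of Collision-Free Channel Scanning by Distributed Sniffers

Claude

*Autonomous unpublished manuscript*

***Abstract*—When $n$ sniffers eliminate channels independently, each is left with its own set of $A\ge n$ channels and must visit all of them without meeting another sniffer. By König's theorem, $A$ time slots always suffice. We ask how many bits the sniffers must exchange to find such a schedule. When channels are plentiful, the answer is $\Theta(n+nAe^{-A/n})$ in total, so longer schedules are cheaper to agree on. We also determine the leading constant and the trade-off with idle time. If $A/n$ and $f=Ae^{-A/n}$ both grow, and each sniffer may idle for $\beta f$ slots with $0\le\beta\le1$, the optimal cost is $(1-\beta+\beta\ln\beta+o(1))\,nf\log_2e$ bits. As a consequence, $n$ sniffers can each select the best $M\ge n$ of $K$ channels by sequential multiple elimination with no collision, no idle time and no loss of accuracy, using $O((1+Me^{-M/n})\log K)$ broadcast bits per sniffer.**

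## I. INTRODUCTION

A sniffer that looks for the best $M$ of $K$ wireless channels saves time by discarding poor channels in rounds. When several active sniffers do this in one area, they see different samples and keep different channels. A common round-robin order then no longer keeps them both busy and apart.

Xue *et al.* [1] identified this difficulty and proposed two remedies for $n\le M$ communicating sniffers. In DSME-VC, a sniffer idles on "virtual channels" that it has discarded but another sniffer has kept. In DACA, the sniffers run an auction before every visit, with a stated bound of order $n^3(K+M\log K)$ communications per sniffer. The first remedy pays mainly in time and the second in messages.

We ask how much of either payment is necessary. In one round, each sniffer holds $A\ge n$ channels. The bipartite graph joining sniffers to their channels has maximum degree $A$, so König's edge-coloring theorem gives a collision-free schedule with no idle slot. However, no sniffer knows this graph, and publishing it takes at least $nA\log_2(K/A)$ bits.

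The cost turns out to be governed by one simple obstacle. Suppose that in every slot the channels are divided at random among the sniffers. A sniffer then finds none of its channels in its share in about
$$f=Ae^{-A/n}$$
slots. We show that avoiding these empty slots costs $\log_2e$ bits each, that no protocol does better, and that all other obstacles are of lower order as $A/n$ and $f$ grow.

Our contributions are as follows.

- We prove a lower bound for all interactive protocols and any number of idle slots. A version weaker by a factor $O(A/n)$ holds for schedules without idle time even if visits can be cut into arbitrarily short pieces.
- We give protocols whose cost does not depend on $K$. When channels are plentiful, they match the lower bound within a constant factor at zero idle time for every $A\ge n$. As $A/n$ and $f$ grow, they match its leading term along the whole trade-off curve.
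- We deduce a collision-free implementation of the elimination algorithm of [1] with $O(n\log K)$ broadcast bits per sniffer. This falls to $O(\log K)$ once $M\ge n(\ln n+\ln\ln n)$.

Section II reviews earlier work and Section III defines the problem. Sections IV and V contain the lower bounds and the protocols. Section VI combines them, and Section VII concludes.

## II. RELATED WORKS

Hillel *et al.* [2] studied distributed pure exploration with limited communication. Karpov *et al.* [3] bounded the number of rounds needed for top-$M$ identification, and Karpov and Zhang [4] bounded the number of bits. In these works, agents may sample the same arm simultaneously, so no scheduling problem arises. In regret minimization with collisions, Boursier and Perchet [5] share statistics so that all players hop over one common active set. Our sniffers keep arbitrary private active sets, as in [1].

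Our task is a multiparty edge-coloring problem. For two parties and general graphs of maximum degree $\Delta$, Chang *et al.* [6] proved that communication linear in the number of vertices is necessary and sufficient for $2\Delta-1$ colors. Chang, Dolatabadi and Nguyen [7] reached $(1+\varepsilon)\Delta$ colors by giving the two parties disjoint palettes at each vertex. We also use disjoint palettes. We have $n$ parties, each holding one star of a bipartite graph, and we allow as few as $\Delta$ colors. To our knowledge, the communication complexity of this problem has not been determined before.

Kang and Yu [8] showed that a base station that knows $k$ active users needs about $k\log_2e$ bits to give them $k$ distinct slots. Their method, which comes from perfect hashing [9], is to send the index of the first random object that works. Lehmann *et al.* [10] apply this method to cuckoo hash tables. We borrow it, but in our setting nobody knows the whole input, and each sniffer's choice biases what is left for the others.

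Our Lemma 2 is a Hall-type count of the kind used for cuckoo hashing [11]. Our main lower bound uses the extension by Baron and Kahn [12] of the van den Berg–Kesten inequality [13].

## III. PROBLEM FORMULATION

### A. System Model

Let $2\le n\le A\le K$. Sniffer $i$ privately holds a set $S_i\subseteq[K]$ of $A$ channels. A round has $L=A+w$ slots, where the integer $w\ge0$ is the number of idle slots per sniffer. Sniffer $i$ must output an injection $\pi_i:S_i\to[L]$. The outputs are *collision-free* if $\pi_i(j)\ne\pi_{i'}(j)$ whenever $i\ne i'$ and $j\in S_i\cap S_{i'}$.

We use the standard broadcast model with public coins. The coins and the transcript determine who sends the next bit and when the protocol ends. A sniffer's bits and output depend only on its set, the coins and the transcript. On every input, the outputs must be collision-free with probability one.

The cost of a protocol is the expected total number of bits on the worst input. Let $C_w$ be the infimum of this cost over all protocols.

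### B. Notations and Complexity Measurements

Define
$$\lambda=\frac An,\qquad f=Ae^{-\lambda},\qquad p=\frac AK,\qquad \kappa=-\frac Kn\ln(1-p),$$
where $\kappa$ is used only when $A<K$. If $p\le1/2$, then
$$\lambda\le\kappa\le\lambda+\lambda A/K. \tag{1}$$

The trade-off is expressed by the Poisson lower-tail exponent
$$\psi_w(x)=\sup_{\theta\ge0}\{x(1-e^{-\theta})-\theta w\}. \tag{2}$$
It equals $0$ for $x\le w$ and $x-w-w\ln(x/w)$ for $x>w$, with $\psi_0(x)=x$. By (2), it is convex, nondecreasing and 1-Lipschitz in $x$.

A *cell* is a pair $(j,s)$ of a channel and a slot. We view a set of cells as a bipartite graph and write $\Gamma$ for neighborhoods. All implicit constants are absolute. We use the standard fact that a binomial or Poisson variable with an integer mean has that mean as a median.

## IV. LOWER BOUNDS

### A. A Single Sniffer

Let $A<K$. Let $S$ be a uniformly random $A$-subset of $[K]$, and let $\omega$ contain each channel independently with probability $p$. We have $|\omega|\ge A$ with probability at least $1/2$. Given this event, a random $A$-subset of $\omega$ is uniform. Hence every family $\mathcal R$ of $A$-sets satisfies
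$$\mathbb P[S\in\mathcal R]\le2\,\mathbb P[\omega\text{ contains a member of }\mathcal R]. \tag{3}$$

Given lists $N_1,\dots,N_L\subseteq[K]$, say that $S$ *fits* if there is an injection $\pi:S\to[L]$ with $j\in N_{\pi(j)}$ for all $j\in S$.

**Lemma 1.** *Let $F=\sum_s(1-p)^{|N_s|}$. Then $\mathbb P[S\text{ fits}]\le2e^{-\psi_w(F)}$.*

*Proof:* Events occur *disjointly* if they are certified by pairwise disjoint sets of coordinates. We use [12, Theorem 1]: for increasing events $E_1,\dots,E_L$ under a product measure on $\{0,1\}^K$, the largest number of them that occur disjointly is stochastically dominated by $\sum_sY_s$, where the $Y_s$ are independent Bernoulli variables with means $\mathbb P[E_s]$.

Take $E_s=\{\omega\cap N_s\ne\varnothing\}$. If $\omega$ contains a set that fits, then $A$ of these events occur disjointly, each certified by one channel. The variable $V=\sum_s(1-Y_s)$ has mean $F$. By (3), for every $\theta\ge0$,
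$$\mathbb P[S\text{ fits}]\le2\,\mathbb P[V\le w]\le2e^{\theta w}\,\mathbb Ee^{-\theta V}\le2e^{\theta w-F(1-e^{-\theta})}.$$
Now apply (2). ∎

The events $E_s$ are positively correlated, so overlapping lists do make empty slots easier to avoid. Lemma 1 shows that the need for distinct channels cancels this gain.

### B. Multiple Sniffers

**Theorem 1.** *If $A<K$, then*
$$C_w\ge n\left(\frac{\psi_w(Le^{-\kappa})}{\ln2}-1\right).$$
*If $K\ge2A$, then also $C_0\ge n-1$.*

*Proof:* Draw the $S_i$ independently and uniformly. There are finitely many inputs, so for almost every value of the coins the protocol is correct on all of them. Fix such a value.

The inputs that produce a given transcript form a product $\mathcal R_1\times\dots\times\mathcal R_n$. Let $N_{i,s}$ be the set of channels that sniffer $i$ places in slot $s$, given this transcript, for some input in $\mathcal R_i$. For each $s$, the sets $N_{1,s},\dots,N_{n,s}$ are disjoint. Otherwise some input in the product would cause a collision.

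Put $F_i=\sum_s(1-p)^{|N_{i,s}|}$. Since $\sum_i|N_{i,s}|\le K$, convexity gives $\frac1n\sum_iF_i\ge Le^{-\kappa}$. Every member of $\mathcal R_i$ fits the lists of sniffer $i$. By Lemma 1 and the properties of $\psi_w$, the transcript has probability at most
$$\prod_i2e^{-\psi_w(F_i)}\le2^ne^{-n\psi_w(Le^{-\kappa})}.$$
Transcripts form a prefix code, so their expected length is at least their entropy. This proves the first bound.

Now let $w=0$ and $K\ge2A$. If sniffer $i$ sends nothing, then $\mathcal R_i$ contains all $A$-sets. Thus $N_{i,1}$ meets every $A$-set, and $|N_{i,1}|\ge K-A+1>K/2$. By disjointness, at most one sniffer sends nothing. ∎

### C. Split Visits

So far, as in DACA, a sniffer completes one visit before it moves. Suppose instead that a round has $At$ mini-slots and that each channel of $S_i$ must receive exactly $t$ of them, in any order. Let $C^{(t)}\le C_0$ be the resulting cost.

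**Theorem 2.** *If $A<K$, then for every $t\ge1$,*
$$C^{(t)}\ge n\left(\frac{Ae^{-\kappa}}{6(\kappa+1)}-4\right).$$
*If $K\ge2A$, then also $C^{(t)}\ge n-1$.*

*Proof:* Define $\mathcal R_i$ and the lists as in Theorem 1, with one list per mini-slot. The bound $n-1$ follows as before.

Fix a sniffer and omit its index. Put $x_s=-|N_s|\ln(1-p)$ and $\Lambda=\kappa+1$. Call list $s$ *short* if $x_s\le\Lambda$, and let
$$F=\frac1t\sum_{s\text{ short}}e^{-x_s},\qquad k=\left\lfloor\frac F{3e\Lambda}\right\rfloor,\qquad h=3\Lambda k.$$
Let $E$ be the event that $\omega$ contains a member of $\mathcal R$. We claim that $\mathbb P[E]\le2e^{-k}$, and may assume $k\ge1$.

Let $X(\omega)$ count the lists that miss $\omega$. For a $k$-tuple $\sigma$ of short lists, with repetition allowed, let $N_\sigma$ be their union and let $y_\sigma=\prod_{s\in\sigma}e^{-x_s}$. We use three facts.

1. The mean of $|\omega\cap N_\sigma|$ is at most $\Lambda k$. So this variable exceeds $h$ with probability at most $e^{(e-1)\Lambda k-h}\le e^{-k}$.
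2. If $E$ holds and $|\omega\cap N_\sigma|\le h$, then $X(\omega\setminus N_\sigma)\le th$, since each deleted channel served at most $t$ mini-slots.
3. The law of $\omega\setminus N_\sigma$ is that of $\omega$ conditioned on $\omega\cap N_\sigma=\varnothing$. This event has probability at least $y_\sigma$.

Therefore
$$\mathbb P[E]\le e^{-k}+y_\sigma^{-1}\,\mathbb P[\omega\cap N_\sigma=\varnothing,\ X(\omega)\le th].$$
Average over $\sigma$ with weights $y_\sigma/(tF)^k$, which sum to one. A given $\omega$ misses $N_\sigma$ for at most $X(\omega)^k$ tuples. Hence $\mathbb P[E]\le e^{-k}+(h/F)^k\le2e^{-k}$.

Restoring the index and using (3), we obtain $-\log_2\mathbb P[S_i\in\mathcal R_i]\ge F_i/(6\Lambda)-4$. The tangent to $e^{-x}$ at $\kappa$ gives
$$e^{-x}\mathbf 1\{x\le\Lambda\}\ge e^{-\kappa}(\kappa+1-x).$$
For each $s$, the average of $x_{i,s}$ over $i$ is at most $\kappa$. Thus $\frac1n\sum_iF_i\ge Ae^{-\kappa}$, and the entropy argument of Theorem 1 completes the proof. ∎

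## V. DISTRIBUTED SCHEDULING

### A. Few Channels per Sniffer

The *load* of a set $B$ of channels is $\ell(B)=\sum_i|S_i\cap B|$. Algorithm 1 partitions the channels into public classes of load at most $A$, and then applies König's theorem to the classes.

---
**Algorithm 1** Bucket Splitting

1. Set $R=[K]$. While $m=\ell(R)>A$, repeat steps 2–4 with fresh coins.
2. Hash $R$ uniformly into $\lceil4m/A\rceil$ buckets. Each sniffer announces, in unary, its number of channels in each bucket.
3. In each bucket of load above $A$, the coins select one of the (sniffer, held channel) pairs uniformly, by its rank. That sniffer announces an $A$-bit random hash of that channel. Split the bucket into the channels with this hash value and the rest. Each sniffer announces its count in the first part, in unary.
4. Every unsplit bucket, and every part of load at most $A$, becomes a class and leaves $R$.
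5. Make the final $R$ a class. Join sniffer $i$ to each class $B$ by $|S_i\cap B|$ parallel edges. All sniffers compute the same proper $A$-edge-coloring. Sniffer $i$ visits $S_i\cap B$ in the slots that color these edges.
---

**Theorem 3.** *Algorithm 1 is collision-free, and $C_0\le70nA$.*

*Proof:* The multigraph of step 5 is public and bipartite, with maximum degree $A$. So the coloring exists, and no two sniffers use the same class in one slot.

An iteration has at most $5m/A$ buckets. Since $n\le A$, each of the two sets of counts costs at most $6m$ bits. The hashes cost at most $m$ bits.

Consider a channel $j\in R$ of positive load. By Markov's inequality, with probability at least $1/2$ the other channels in its bucket have total load at most $A/2$. In that case, either the bucket becomes a class, or $j$ carries more than half of its load and is selected with probability at least $1/2$. If $j$ is selected, then with probability at least $1-(A/2)2^{-A}\ge3/4$ no other loaded channel of the bucket shares its hash. Its part then has load at most $n\le A$.

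Thus $j$ leaves $R$ with probability at least $3/16$ in each iteration. The expected cost is at most $13\cdot\frac{16}3nA\le70nA$. ∎

### B. Many Channels per Sniffer

Let $\lambda_0$ be a sufficiently large absolute constant. In Algorithm 2 and Lemmas 2–4 we assume
$$\lambda_0\le\lambda\le8\ln n,\qquad w\le\lceil2f\rceil. \tag{4}$$
Then $n\ge e^{\lambda/8}$ and $L=(1+O(1/\lambda))A$. Set
$$d=\lfloor\lambda/3\rfloor,\qquad\delta=\lambda^{-4},\qquad b_i=n(1+\lambda^{-2})-i+1,$$
$$\lambda_1=\frac{dA}L,\qquad\lambda_2=\frac{\lambda-\lambda_1}{1+\lambda^{-2}},\qquad q=e^{-\lambda_2+2/\lambda}.$$
These parameters satisfy
$$\frac\lambda4\le\lambda_1\le\frac\lambda3,\qquad b_i\ge\frac n{\lambda^2},\qquad q\le e^{\lambda_1-\lambda+3/\lambda}\le e^{-0.6\lambda}. \tag{5}$$

Algorithm 2 deals out about a third of the cells without communication. The sniffers then claim random shares of the remaining cells in turn. The choice of $b_i$ leaves a small reserve, so that the last sniffer still has many shares to choose from.

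---
**Algorithm 2** Sequential Claims

1. Independently for each channel, the coins order its $L$ cells uniformly. The $i$th block of $d$ cells is *private* to sniffer $i$, for $i\le n$. All other cells are *free*. Let $G_i$ be the graph of the private cells of sniffer $i$ on $S_i\times[L]$.
2. For $i=1,\dots,n$, perform steps 3–5.
3. Sniffer $i$ announces with one bit whether both tests below hold. If not, everyone restarts from step 1 with fresh coins.
   - **(T1)** In $G_i$, every $W\subseteq S_i$ with $|W|\le(1-\delta)A$ has $|\Gamma(W)|\ge|W|$.
   - **(T2)** Every slot $s$ has at least $(\lambda_2-1/\lambda)b_i$ free cells $(j,s)$ with $j\in S_i$.
4. The coins define a sequence of independent *candidates*. Each contains every free cell independently with probability $1/b_i$. A candidate is *acceptable* if its union with $G_i$ has a matching that covers $S_i$.
5. Sniffer $i$ announces the index of the first acceptable candidate and takes such a matching as $\pi_i$. All cells of this candidate cease to be free.
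---

Different sniffers use disjoint cells, so the output is collision-free. Let $D_i$ be the number of channels missed by a maximum matching of $G_i$. We first show that almost all of this deficiency comes from empty slots.

**Lemma 2.** *Test (T1) fails with probability at most $L^{-2}$. Moreover, $\mathbb ED_i\le(1+O(1/\lambda))Ae^{-\lambda_1}+1$ and $\operatorname{Var}D_i\le A$.*

*Proof:* In $G_i$, the channels have independent uniform $d$-sets of neighbors. If (T1) fails, then for some $k\le(1-\delta)L$ there are $k$ channels whose neighbors all lie in $k$ slots. With $x=k/L$, this has probability at most $\binom Lk^2x^{dk}$.

- If $x\le1/2$, the bound is at most $(e^2x^{d-2})^k\le x^{dk/2}\le L^{-d/2}$. The last step uses $k\ln(L/k)\ge\ln L$ for $1\le k\le L/2$.
- If $x>1/2$, put $y=1-x\ge\delta$. The bound is at most $(e/\delta)^{2yL}e^{-ydL/2}\le e^{-\delta dL/4}\le L^{-d/2}$. The last step uses $\lambda\le8\ln L$.

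Summing over $k$ proves the first claim.

Suppose that (T1) holds and $D_i>0$. By the deficiency form of Hall's theorem, some $W\subseteq S_i$ has $|W|-|\Gamma(W)|=D_i$. By (T1), $|W|>(1-\delta)A$. The slot set $U=[L]\setminus\Gamma(W)$ has $\Gamma(U)\subseteq S_i\setminus W$, so
$$|\Gamma(U)|<\delta A,\qquad|U|-|\Gamma(U)|\ge D_i.$$

Call a set $V$ of slots a *circuit* if it is inclusion-minimal with $|\Gamma(V)|<|V|$. Deleting a slot from $U$ lowers $|U|-|\Gamma(U)|$ by at most one. By repeatedly finding a circuit and deleting one of its slots, we obtain $D_i$ distinct circuits in $U$.

By minimality, a circuit of size $k$ has exactly $k-1$ neighbors, and each of them is adjacent to at least two of its slots. Circuits in $U$ have $k-1<\delta A$. For such $k$, the expected number of circuits of size $k$ is at most
$$\binom Lk\binom A{k-1}\Big(\frac{dk}L\Big)^{2(k-1)}e^{-dk(A-k+1)/L}\le L(ed)^{2(k-1)}e^{-(1-\delta)\lambda_1k},$$
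where we used $k!\ge e(k/e)^k$. These terms form a geometric series whose sum is $(1+O(1/\lambda))Ae^{-\lambda_1}$. Failure of (T1) adds at most $AL^{-2}\le1$ to $\mathbb ED_i$.

Finally, resampling the neighbors of one channel changes $D_i$ by at most one. The Efron–Stein inequality gives the variance bound. ∎

The next lemma bounds both the cost of a claim and the bias that it introduces in any one slot.

**Lemma 3.** *Condition on any history in which sniffer $i$ passes both tests.*

*(a) A candidate is acceptable with probability at least $\mathbb P[\mathrm{Bin}(w+D_i,q)\le w]$.*

*(b) For any slot $s$ and any event $E$ determined by the candidate's cells in slot $s$, we have $\mathbb P[E\mid\text{acceptable}]\le\mathbb P[E]/(1-q)$.*

*Proof:* We begin with an observation. Let $G\supseteq G_i$ be a graph on $S_i\times[L]$ with a maximum matching that misses some channel and misses slot $s$. Let $W$ be the set of channels reachable by alternating paths from missed channels, including the missed channels themselves. By maximality, every neighbor of $W$ is matched into $W$. Hence $|\Gamma(W)|<|W|$ in $G$, and therefore in $G_i$. By (T1), $|W|>(1-\delta)A$.

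Since $\delta A\le b_i/\lambda$, test (T2) gives at least $(\lambda_2-2/\lambda)b_i$ free cells between $W$ and $s$. Any one of them completes an augmenting path. So revealing the candidate's cells in slot $s$ enlarges the matching with probability at least $1-q$.

(a) Start from a maximum matching of $G_i$. It misses $w+D_i$ slots. Reveal the candidate's cells in these slots one slot at a time, and augment whenever possible. A new augmenting path must end at the slot just revealed. So the matching stays maximum, and the later slots stay unmatched.

Until $S_i$ is covered, each step fails with conditional probability at most $q$. If $S_i$ is never covered, then more than $w$ steps fail. This proves (a).

(b) Let $\xi$ be the part of the candidate outside slot $s$. Let $\mathcal B$ be the event that $G_i\cup\xi$, together with all edges at $s$, has a matching that covers $S_i$.

On $\mathcal B$, either $G_i\cup\xi$ already has such a matching, or its restriction to $S_i$ has a maximum matching of size $A-1$ that misses $s$. The observation gives $\mathbb P[\text{acceptable}]\ge(1-q)\mathbb P[\mathcal B]$.

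Conversely, acceptability implies $\mathcal B$, and $\mathcal B$ is independent of $E$. So $\mathbb P[E\text{ and acceptable}]\le\mathbb P[E]\,\mathbb P[\mathcal B]$. Dividing proves (b). ∎

Each sniffer may condition on an exponentially unlikely event. Part (b) shows that this barely affects any single slot, which is all that (T2) needs.

**Lemma 4.** *An attempt of Algorithm 2 ends in a restart with probability at most $1/\lambda$.*

*Proof:* Fix $i$ and $s$. Consider a reference process with no tests, in which every sniffer takes its first candidate. There, the cells $(j,s)$ are free at turn $i$ independently over $j$, each with probability
$$\Big(1-\frac{nd}L\Big)\prod_{h<i}\Big(1-\frac1{b_h}\Big)=\Big(1-\frac{nd}L\Big)\frac{b_i}{b_1}.$$
The count in (T2) is thus binomial with mean $\lambda_2b_i$. By the Chernoff bound and (5), it falls below $(\lambda_2-1/\lambda)b_i$ with probability at most
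$$e^{-b_i/(2\lambda^2\lambda_2)}\le e^{-n/(2\lambda^5)}.$$

In the reference process, the law of a claim in slot $s$ depends only on the earlier history of that slot. Apply Lemma 3(b) at each turn $h<i$. The probability that the real process reaches turn $i$ with a given history of slot $s$ is then at most $(1-q)^{-n}\le e^{2nq}$ times the reference probability of that history.

By (5), $2q\le1/(4\lambda^5)$. A union bound and Lemma 2 bound the restart probability by
$$nL^{-2}+nLe^{-n/(4\lambda^5)},$$
which is at most $1/\lambda$ under (4). ∎

**Theorem 4.** *For all $2\le n\le A\le K$ and $w\ge0$,*
$$C_w\le\frac n{\ln2}\Big(\psi_w(f)+O\big(f/\lambda+\ln(2+f)\big)\Big).$$
*If $\lambda\ge\lambda_0$ and $w\ge2f$, then $C_w=O(n)$.*

*Proof:* Extra slots can be left unused, so we may assume $w\le\lceil2f\rceil$.

*Case 1: $\lambda<\lambda_0$.* Here $A=O(f/\lambda)$, and Theorem 3 applies.

*Case 2: $\lambda\ge\lambda_0$ and $\lambda>8\ln n$.* Give each cell of $[K]\times[A]$ to an independent uniform sniffer. Each sniffer announces whether its cells contain a matching that covers $S_i$. Repeat until all succeed.

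By Hall's theorem, failure requires $k\le(A+1)/2$ vertices on one side and $A-k+1$ on the other with no edge between them. So a sniffer fails with probability at most $2\sum_{k\ge1}(A^2e^{-\lambda/2})^k$. This is at most $1/(2n)$, because $A^2e^{-\lambda/2}\le\lambda^2e^{-\lambda/8}/n$. The expected cost is at most $2n$.

*Case 3: (4) holds.* Run Algorithm 2, and put $Z=-(w+D_i)\ln(1-q)$. By Lemma 2 and (5),
$$\mathbb EZ\le f+O\big((f+1)/\lambda\big),\qquad\operatorname{Var}Z\le4q^2A\le f/\lambda^2. \tag{6}$$

Given $D_i$, the binomial variable in Lemma 3(a) is stochastically dominated by $\mathrm{Poi}(Z)$. If $Z\le w$, then $\mathbb P[\mathrm{Poi}(Z)\le w]\ge1/2$. If $Z>w$, Stirling's bound gives $\mathbb P[\mathrm{Poi}(Z)=w]\ge e^{-\psi_w(Z)-1}/(1+w)$. So a candidate is acceptable with probability at least $e^{-g}$, where
$$g=\psi_w(Z)+1+\mathbf 1\{Z>w\}\ln(1+w).$$
Since $\psi_w$ is nondecreasing and 1-Lipschitz, (6) gives
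$$\mathbb Eg\le\psi_w(f)+O\big(f/\lambda+\ln(2+f)\big). \tag{7}$$

Given the history, the announced index $J$ is geometric with mean at most $e^g$. Encode it with the Elias code [14], which uses at most $\log_2J+2\log_2(1+\log_2J)+1$ bits. By Jensen's inequality, the expected cost of one sniffer in one attempt is at most
$$\frac{\mathbb Eg}{\ln2}+2\log_2\Big(1+\frac{\mathbb Eg}{\ln2}\Big)+2.$$
Attempts are independent and identically distributed. By Wald's identity and Lemma 4, restarts multiply the expected cost by at most $1/(1-1/\lambda)$. Together with (7) and $\psi_w(f)\le f$, this proves the first claim.

If $w=\lceil2f\rceil$, then (6) gives $\mathbb EZ\le3w/4$ and $\operatorname{Var}Z\le w$. Hence
$$\mathbb E\psi_w(Z)\le\mathbb E(Z-w)_+\le\frac{\operatorname{Var}Z}{w-\mathbb EZ}\le4,\qquad\mathbb P[Z>w]\le\frac{16}w.$$
So $\mathbb Eg=O(1)$, which proves the second claim. ∎

## VI. RESULTS FOR CHANNEL SELECTION

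We now combine the lower and upper bounds.

**Theorem 5.** *Let $2\le n\le A$ and $K\ge2\lambda A$.*

*(a) With no idle time, $C_0=\Theta(n+nAe^{-A/n})$. With split visits, $C^{(t)}=\Omega(n+n^2e^{-A/n})$ for every $t$.*

*(b) Suppose that $\lambda$, $f$ and $K/(\lambda A)$ tend to infinity, and that $w/f\to\beta\in[0,1]$. Then, with $0\ln0=0$,*
$$C_w=\big(1-\beta+\beta\ln\beta+o(1)\big)\,nf\log_2e.$$

*Proof:* By (1), $\kappa\le\lambda+1/2$ and $Le^{-\kappa}\ge f(1-\lambda A/K)\ge f/2$. Part (a) follows from Theorems 1, 2 and 4. Since $\psi_w$ is nondecreasing and 1-Lipschitz, Theorems 1 and 4 also give
$$\left|\frac{C_w\ln2}n-\psi_w(f)\right|=O\left(\frac f\lambda+\frac{f\lambda A}K+\ln(2+f)\right).$$
In the setting of (b), the right side is $o(f)$ and $\psi_w(f)/f\to1-\beta+\beta\ln\beta$. ∎

With no idle time, the cost per sniffer is therefore $\Theta(n)$ bits at $A=n$ and $\Theta(\sqrt n\ln n)$ bits at $A=\frac12n\ln n$. It is constant exactly when $A\ge n(\ln n+\ln\ln n-O(1))$. A little idle time saves much of the cost: in the setting of (b), idling for $f/2$ slots, a vanishing fraction of the round, removes about 85% of the bits.

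Finally, consider any single-sniffer algorithm with $l$ rounds of the following form. In round $\tau$, it samples each of $A_\tau\ge M$ active channels $t_\tau$ times, and then updates its active set. The numbers $A_\tau$ and $t_\tau$ are fixed in advance. Sequential multiple elimination (SME) [1] has this form with $l=O(\log K)$.

**Corollary 1.** *For $2\le n\le M$, all $n$ sniffers can run such an algorithm simultaneously with no collision and no idle time. Each has exactly the error probability that it would have alone. The expected number of broadcast bits, averaged over the sniffers, is $O(l(1+Me^{-M/n}))$.*

*Proof:* Before round $\tau$, apply Theorem 4 with $A=A_\tau$, $w=0$ and slots of length $t_\tau$. The schedule only orders the visits, and it is fixed before the round's rewards are drawn. Rewards are i.i.d. over time, so each sniffer's samples have the same law as when it runs alone.

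The round costs $O(n(1+A_\tau e^{-A_\tau/n}))$ bits. The function $xe^{-x/n}$ decreases for $x\ge n$, which gives the bound. ∎

For SME, this is at most $O(n\log K)$ bits per sniffer. The analysis in [1] counts pairwise exchanges. If each of our bits is charged once per recipient, the cost is $O(n^2\log K)$, compared with the bound of order $n^3(K+M\log K)$ stated for DACA.

## VII. CONCLUSION

We determined how much communication is needed to keep independently learning sniffers apart, and how idle time substitutes for it. Table I summarizes the results.

**TABLE I.** Total communication when $K\ge2\lambda A$, with $\lambda=A/n$ and $f=Ae^{-\lambda}$

| Idle slots | Condition | Bits |
|---|---|---|
| $0$ | every $A\ge n$ | $\Theta(n+nf)$ |
| $\beta f$, $0\le\beta\le1$ | $\lambda,\ f,\ K/(\lambda A)\to\infty$ | $(1-\beta+\beta\ln\beta+o(1))\,nf\log_2e$ |
| at least $2f$ | $\lambda\ge\lambda_0$ | $O(n)$ |
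| $0$, split visits | every $A\ge n$ | $\Omega(n+nf/\lambda)$ and $O(n+nf)$ |

The lower bounds concern zero-error scheduling of arbitrary active sets. They do not cover learners that coordinate their eliminations or tolerate occasional collisions. The protocols use public coins, and Algorithm 2 may examine a number of candidates exponential in $f$. Three questions remain open: the leading constant for bounded $\lambda$, the optimal cost when $K<2\lambda A$, and the factor $\lambda$ between the two bounds for split visits.
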